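# Sample Approximation Lower Bounds for Probabilistic Constraints: Near-Optimality Among Distribution-Free Methods and a Criterion for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample approximation problem gives a statistical lower bound for a probabilistically constrained problem, whatever the feasible region, objective, and constraint mapping. We ask whether another distribution-free method could give an equally good bound from far fewer observations. Fix the confidence level and a risk level $\epsilon\le 1/4$. Suppose that some valid method reaches a given value from $q\gtrsim 1/(\eta\epsilon)$ observations, and still does so when a fraction $\eta$ of the distribution is contaminated. We prove that the sample approximation bound then reaches that value from $O(q\log q/\eta)$ observations, and that this order is best possible. Nothing beyond measurability is assumed about the model. Thus, at fixed relative accuracy in the risk level, sample approximation has the optimal worst-case sample size up to a logarithmic factor in each individual model. We also show that the bound converges, uniformly over finitely supported distributions and at all risk levels up to $1/2$, if and only if the model has an approximate colorful Helly property. Finally, we give binary programs that can be bounded from a fixed number of observations, although finding a feasible solution requires arbitrarily many.

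**Key words.** probabilistic constraints, sample approximation, lower bounds, sample complexity, moment matching, colorful Helly theorem

**AMS subject classifications.** 90C15, 62G15, 52A35

## 1. Introduction.

This paper concerns lower bounds for the problem

$$\text{(PCP)}\qquad z^*_\epsilon=\inf\big\{f(x): x\in X,\ \Pr\{G(x,\xi)\le \mathbf 0\}\ge 1-\epsilon\big\}.$$

Here $X$ is a set of decisions, $f$ is a real-valued cost, $\xi$ is a random vector with values in $\Xi$, $G$ is a vector-valued constraint mapping, and $\epsilon$ is the risk level. We call $(X,f,G,\Xi)$ the *model*. The model is known, while the distribution of $\xi$ is available only through independent observations.

The feasibility of a candidate solution can be checked by simulation. Its near-optimality is a statement about all other decisions and calls for a lower bound on $z^*_\epsilon$. Luedtke and Ahmed [23], building on Nemirovski and Shapiro [25], showed how to obtain one. Replace the distribution by the empirical distribution of $N$ observations, and replace $\epsilon$ by a slightly larger level $\alpha$. The resulting optimal value $\hat z^N_\alpha$ is at most $z^*_\epsilon$ with high probability, in every model.

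This establishes that the bound is valid, but leaves open how strong it is. In the experiments of [23], a noticeable gap remained on one instance at $N=10000$. Two questions arise. When the bound is weak, could a different use of the data do much better? And for which models does the bound become strong at a sample size that is independent of the distribution?

Our main result, Theorem 3, answers the first question. Take any model and any bounding method that is valid for all distributions. The method may be designed for that model and may use unlimited computation. Suppose that it reaches a value $z$ from $q$ observations at every distribution obtained from the true one by contaminating a fraction $\eta$ of the mass. For $\epsilon\le1/4$, fixed confidence, and $q$ at least of order $1/(\eta\epsilon)$, we show that $z\le \hat z^N_\alpha\le z^*_\epsilon$ holds with the same confidence for $\alpha=(1+\eta/4)\epsilon$ and

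$$N=O\Big(\frac{q\log q}{\eta}\Big).$$

Both $\log q$ and $1/\eta$ are necessary, and in the same example. A method with a worst-case accuracy guarantee satisfies the contamination hypothesis automatically, after a relative change of about $\eta$ in the risk level. At fixed relative accuracy, therefore, no distribution-free bias correction or problem-specific estimator saves more than a logarithmic factor in worst-case sample size.

We answer the second question in two steps. We first show that if any method can bound the zero-risk problem from $q$ observations, then sample approximation bounds the problem at each risk level up to $1/2$ from $O(q^2)$ observations, at fixed additive accuracy (Theorem 6). We then show that such methods exist, for finitely supported distributions, exactly when the model has an approximate colorful Helly property (Theorem 8). Under the usual compactness and continuity assumptions, the criterion covers all distributions.

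Earlier guarantees on the strength of the bound rest on structure in the model. They are available for finite feasible regions, random right-hand sides, and Lipschitz constraints with a margin [23], for convex problems [11, 12], and under finite Vapnik–Chervonenkis dimension [1]. The zero-risk theory extends to domains with finite Helly number [16], and consistency at a fixed distribution is studied in [26]. The finite-sample results, like recent refinements such as [10], control the risk of a computed decision. Berger and Jungers [5] show that the standard sufficient conditions for such control are not necessary. Our Theorem 10 shows that the lower bound can be strong even when no algorithm can control that risk. Optimality statements for sampling methods in stochastic programming, such as [15, 19], concern the worst model in a class. We are not aware of an earlier comparison that holds, up to a logarithm, for every model separately.

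Our proofs use several ideas from elsewhere. Poisson sampling with moment matching is the method by which Valiant and Valiant [28], Wu and Yang [29], and Jiao, Han, and Weissman [22] determined the sample complexity of particular functionals, such as support size and $\ell_1$ distance. See also [7, 13] for testing problems. Our contribution is to perform the matching around an arbitrary distribution and its own empirical distribution, so that the functional need not be known. Theorem 6 uses the conditioning argument behind information-theoretic de Finetti theorems [6]. Its closest relative is the theorem of Blanc and Valiant [8], which compares deletions from a sample with deletions from a distribution at polynomial cost. Relations between testing and estimation are also known for graph properties [17] and, with a quadratic loss, for label-invariant properties of distributions [14]. That colorful Helly properties imply fractional ones is due to Holmsen [20]. Our last example uses the complexes of [21] in the way introduced by Brukhim et al. [9].

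Section 2 contains the general results. Section 3 gives examples that establish their sharpness and separate bounding from solving. Section 4 discusses what remains open.

## 2. Analysis of the sample approximation bound.

Let $V_x=\{\xi\in\Xi: G(x,\xi)\not\le\mathbf 0\}$. For a distribution $P$ on $\Xi$, the *risk* of $x$ is $P(V_x)$, and

$$z^*_\epsilon(P)=\inf\{f(x):x\in X,\ P(V_x)\le\epsilon\},\qquad \inf\emptyset=+\infty .$$

Thus $z^*_\epsilon(P)<z$ if and only if some decision has cost below $z$ and risk at most $\epsilon$. We write $[\xi]$ for the unit mass at $\xi$. For an independent sample $\xi^1,\dots,\xi^N$ from $P$, put

$$P_N=\frac1N\sum_{i=1}^N[\xi^i],\qquad \hat z^N_\alpha=z^*_\alpha(P_N).$$

As in [23], all events under consideration are assumed measurable. Logarithms are natural unless a base is shown. The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements.

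A *$q$-sample procedure* $L$ is a possibly randomized function of $q$ observations with values in $[-\infty,+\infty]$. We write $\Pr_Q$ when the observations are drawn independently from $Q$. We call $L$ *valid at level $\epsilon$* if

$$\Pr\nolimits_Q\{L\le z^*_\epsilon(Q)\}\ge 1/2\quad\text{for every finitely supported }Q. \tag{1}$$

This asks less than is usually required of a confidence bound. Finally, let

$$\mathcal B_\eta(P)=\{(1-t)P+tR:\ 0\le t\le\eta,\ R\text{ a finitely supported distribution on }\Xi\}.$$

### 2.1. Comparison with an arbitrary procedure.

A familiar argument gives a first comparison. Run a valid procedure on $q$ draws from $P_N$. If $\hat z^N_\epsilon<z$, it returns a value below $z$ with probability at least $1/2$. Unless an index is drawn twice, its input is an independent sample from $P$. Hence

$$\Pr\nolimits_P\{\hat z^N_\epsilon<z\}\le 2\Pr\nolimits_P\{L<z\}+q^2/N. \tag{2}$$

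This is useful only when $N$ is of order $q^2$, because repetitions reveal that the input comes from $P_N$. To reach nearly linear $N$, we reweight $P_N$ and contaminate $P$ so that the two produce almost the same pattern of repetitions. The weights come from the following identity.

**Lemma 1.** *Let $k\ge1$ be an integer and $0<s\le1/2$. There are numbers $c_0\in[1-2s,1]$ and $0\le c_j\le 2sj^{-2}e^{-j^2/(2k)}$, $j=1,\dots,k$, such that every polynomial $p$ of degree at most $k$ satisfies*

$$p(s)+\sum_{j\ \mathrm{even}}c_j\,p(j^2)=c_0\,p(0)+\sum_{j\ \mathrm{odd}}c_j\,p(j^2).$$

*Here and below, such sums run over $1\le j\le k$.*

*Proof.* Lagrange interpolation at $0,1,4,\dots,k^2$ gives $p(s)=\sum_{j=0}^k\ell_j\,p(j^2)$, where

$$\ell_j=\prod_{0\le i\le k,\ i\ne j}\frac{s-i^2}{j^2-i^2}.$$

We have $\ell_0=\prod_{i=1}^k(1-s/i^2)\in[1-2s,1]$. For $j\ge1$, the numerator has sign $(-1)^{k-1}$ and absolute value at most $s(k!)^2/j^2$. The denominator equals $(-1)^{k-j}(k-j)!\,(k+j)!/2$. Thus $\ell_j$ has sign $(-1)^{j+1}$, and

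$$|\ell_j|\le\frac{2s}{j^2}\prod_{i=1}^j\Big(1-\frac{j}{k+i}\Big)\le\frac{2s}{j^2}e^{-j^2/(2k)}.$$

Take $c_j=|\ell_j|$. ∎

For $\varphi:\Xi^q\to[0,1]$, write $\bar\varphi(Q)=\int\varphi\,dQ^q$. The next lemma is the main step. It does not involve the optimization problem.

**Lemma 2.** *Let $\eta,\delta\in(0,1/2]$, $q\ge\eta^{-1}\log(1/\delta)$, and $N\ge C\eta^{-1}q\log(q/\delta)$. There is an exchangeable random probability vector $\pi=(\pi_1,\dots,\pi_N)$, with*

$$\mathbb E\sum_i\pi_i^2\le\frac{\eta}{72q}, \tag{3}$$

*that has the following property. Let $\xi^1,\dots,\xi^N$ be sampled from any $P$, independently of $\pi$, and put $Q^\pi=\sum_i\pi_i[\xi^i]$. Then every $\varphi:\Xi^q\to[0,1]$ satisfies*

$$\mathbb E\,\bar\varphi(Q^\pi)\le 2\sup_{Q\in\mathcal B_\eta(P)}\bar\varphi(Q)+4\delta .$$

*Proof.* Put $s=\eta/8$, $\Lambda=8q$, and $k=\lceil\log_2(24q/\delta)\rceil$. Let $w_*=s/(12k)$ and $w_j=j^2/(12k)$. Define two measures on $[0,k/12]$ by

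$$\mu_1=\Lambda\Big([w_*]+\sum_{j\ \mathrm{even}}c_j[w_j]\Big),\qquad \mu_0=\Lambda\Big(c_0[0]+\sum_{j\ \mathrm{odd}}c_j[w_j]\Big).$$

By Lemma 1, their moments of orders $0,\dots,k$ agree. Their common total mass lies between $\Lambda$ and $3\Lambda/2$.

*Step 1: two experiments.* Let $\mu$ be either measure. For each atom $w>0$ of $\mu$, independently create a Poisson number of weights equal to $w$, this number having mean $\mu(\{w\})/w$. List all the weights as $W_1,\dots,W_K$, draw $\zeta^1,\dots,\zeta^K$ independently from $P$, and set

$$M=\mu(\{0\})P+\sum_{i=1}^K W_i[\zeta^i],\qquad T=M(\Xi).$$

Now draw a Poisson$(T)$ number of independent observations from $M/T$. Let $Y=0$ if there are fewer than $q$ of them. Otherwise, let $Y$ be the average of $\varphi$ over all ordered selections of $q$ observations without replacement. Then $Y\in[0,1]$ depends only on the multiset of observations, and for $T>0$,

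$$\mathbb E[Y\mid M]=\Pr\{\mathrm{Poisson}(T)\ge q\mid T\}\,\bar\varphi(M/T). \tag{4}$$

Write $\mathbb E_0$ and $\mathbb E_1$ for expectations in the two experiments.

*Step 2: the experiments are nearly indistinguishable.* The multiset can equivalently be generated by taking Poisson$(W_i)$ copies of each $\zeta^i$, together with Poisson$(\mu(\{0\}))$ fresh draws from $P$. Regard the copies of one $\zeta^i$ as a group, and each fresh draw as a group of size one. By Poisson thinning, the numbers of groups of sizes $r=1,2,\dots$ are independent Poisson variables with means

$$\lambda_r(\mu)=\int\frac{w^{r-1}e^{-w}}{r!}\,\mu(dw),\qquad 0^0=1.$$

Given these numbers, the locations of the groups are independent draws from $P$. The total variation distance between the laws of the two multisets is therefore at most $\sum_r|\lambda_r(\mu_1)-\lambda_r(\mu_0)|$.

Let $m_l=\int w^l\,d(\mu_1-\mu_0)$. Then $m_l=0$ for $l\le k$, and $|m_l|\le24q(k/12)^l$ for all $l$. Expanding $e^{-w}$ and using $l!\ge(l/e)^l$ gives

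$$\sum_{r\ge1}|\lambda_r(\mu_1)-\lambda_r(\mu_0)|\le\sum_{r\ge1}\sum_{i\ge0}\frac{|m_{r-1+i}|}{(r-1)!\,i!}=\sum_{l>k}\frac{2^l|m_l|}{l!}\le24q\sum_{l>k}\Big(\frac e6\Big)^l\le 24q\,2^{-k}\le\delta .$$

Hence $\mathbb E_1Y\le\mathbb E_0Y+\delta$.

*Step 3: experiment 0 contaminates $P$.* Let $J=\sum_iW_i$. Since $(e^w-1)/w\le e^w$ and $c_je^{w_j}\le2s/j^2$,

$$\mathbb E_0e^J=\exp\Big\{\Lambda\sum_{j\ \mathrm{odd}}c_j\frac{e^{w_j}-1}{w_j}\Big\}\le e^{3s\Lambda}.$$

Thus $J\le4s\Lambda$, except with probability at most $e^{-s\Lambda}=e^{-\eta q}\le\delta$. In that case $J/T\le4s/c_0\le\eta$, so $M/T\in\mathcal B_\eta(P)$. By (4) and Step 2,

$$\mathbb E_1Y\le\sup_{Q\in\mathcal B_\eta(P)}\bar\varphi(Q)+2\delta. \tag{5}$$

*Step 4: experiment 1 reweights a sample.* Here $T=\sum_iW_i$ has mean at least $\Lambda$. The bounds in Lemma 1 give

$$\mathbb E_1K\le\Lambda\Big(\frac{12k}{s}+\sum_{j\ \mathrm{even}}\frac{24ks}{j^4}\Big)\le\frac{13k\Lambda}{s}\le\frac N8$$

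for $C$ large enough, and

$$\operatorname{Var}_1T=\mathbb E_1\sum_iW_i^2=\int w\,d\mu_1\le\Lambda\Big(\frac{s}{12k}+\frac k2\cdot\frac{2s}{12k}\Big)\le\frac{\eta q}{6}.$$

By the Markov and Chebyshev inequalities, the event $F=\{K\le N,\ T\ge4q\}$ has probability at least $3/4$. This event depends only on the weights.

Define $\pi$ by conditioning on $F$, padding $(W_1/T,\dots,W_K/T)$ with zeros to length $N$, and applying a uniformly random permutation. Then

$$\mathbb E\sum_i\pi_i^2\le\frac43\cdot\frac{\eta q/6}{16q^2}=\frac{\eta}{72q}.$$

Conditional on $F$, the measure $M/T$ has the law of $Q^\pi$. Moreover, Chebyshev's inequality gives $\Pr\{\mathrm{Poisson}(4q)<q\}\le4q/(3q+1)^2\le1/4$. Thus (4) yields $\mathbb E_1Y\ge\frac9{16}\mathbb E\,\bar\varphi(Q^\pi)$, and (5) completes the proof. ∎

The reweighting has little effect on any fixed average. Indeed, let $a_1,\dots,a_N\in[0,1]$ have mean $\bar a$. By exchangeability, $\sum_i\pi_ia_i$ has expectation $\bar a$, and (3) gives

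$$\operatorname{Var}\sum_i\pi_ia_i=\big(\mathbb E\pi_1^2-\mathbb E\pi_1\pi_2\big)\sum_i(a_i-\bar a)^2\le\frac{\bar a\,\eta}{72q}. \tag{6}$$

We can now prove the main result.

**Theorem 3.** *Consider any model. Let $\epsilon,\delta\in(0,1/4]$, $\eta\in(0,1/2]$, and $q\ge(\eta\epsilon)^{-1}\log(1/\delta)$. Let $L$ be a $q$-sample procedure that is valid at level $\epsilon$. Suppose that a distribution $P$ and a value $z\in[-\infty,+\infty]$ satisfy*

$$\Pr\nolimits_Q\{L\ge z\}\ge1-\delta\quad\text{for all }Q\in\mathcal B_\eta(P). \tag{7}$$

*Then, for $\alpha=(1+\eta/4)\epsilon$ and $N\ge C\eta^{-1}q\log(q/\delta)$,*

$$\Pr\nolimits_P\big\{z\le\hat z^N_\alpha\le z^*_\epsilon(P)\big\}\ge1-\delta .$$

*Proof.* The median of 35 independent runs of $L$ still satisfies (1). Its failure probability in (7) is at most $(4\delta(1-\delta))^{35/2}\le\delta/25$. Replacing $(q,\delta)$ by $(35q,\delta/25)$ preserves the hypothesis on $q$ and changes only the constant $C$. It therefore suffices to prove the conclusion with $1-25\delta$ in place of $1-\delta$.

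Put $t=\eta/2$. Given $\zeta^0,\dots,\zeta^q$, replace each of $\zeta^1,\dots,\zeta^q$ by $\zeta^0$ independently with probability $t$, and run $L$ on the resulting $q$ observations. Let $\varphi(\zeta^0,\dots,\zeta^q)$ be the probability that the output is below $z$. With $Q_\zeta=(1-t)Q+t[\zeta]$, we have

$$\bar\varphi(Q)=\int\Pr\nolimits_{Q_\zeta}\{L<z\}\,Q(d\zeta).$$

If $Q\in\mathcal B_t(P)$, then every $Q_\zeta$ belongs to $\mathcal B_\eta(P)$, so $\bar\varphi(Q)\le\delta$. Lemma 2, applied with $t$ and $q+1$, gives

$$\mathbb E\,\bar\varphi(Q^\pi)\le6\delta. \tag{8}$$

Now fix a sample for which $\hat z^N_\alpha<z$, and choose $x$ with $f(x)<z$ and $P_N(V_x)\le\alpha$. Since $(1+t)\epsilon-\alpha=\eta\epsilon/4$, inequality (6) implies

$$\Pr\nolimits_\pi\{Q^\pi(V_x)>(1+t)\epsilon\}\le\frac{\alpha\eta/(144q)}{(\eta\epsilon/4)^2}\le\frac1{8q\eta\epsilon}\le\frac18 .$$

Suppose that $Q^\pi(V_x)\le(1+t)\epsilon$, which is at most $5/16$. A draw $\zeta$ from $Q^\pi$ then lies outside $V_x$ with probability at least $11/16$. For such $\zeta$,

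$$Q^\pi_\zeta(V_x)\le(1-t)(1+t)\epsilon\le\epsilon .$$

Thus $z^*_\epsilon(Q^\pi_\zeta)<z$, and (1) shows that $L<z$ with probability at least $1/2$ under $Q^\pi_\zeta$. For our fixed sample, it follows that

$$\mathbb E_\pi\,\bar\varphi(Q^\pi)\ge\frac78\cdot\frac{11}{16}\cdot\frac12>\frac14 .$$

Together with (8), this proves $\Pr_P\{\hat z^N_\alpha<z\}\le24\delta$.

For the other inequality we use the argument of [23, Lemma 1]. If $P(V_x)\le\epsilon$, the Chernoff bound gives

$$\Pr\nolimits_P\{\hat z^N_\alpha>f(x)\}\le\Pr\nolimits_P\{P_N(V_x)>\alpha\}\le e^{-N\epsilon\eta^2/48}\le\delta .$$

Letting $f(x)$ decrease to $z^*_\epsilon(P)$ gives $\Pr_P\{\hat z^N_\alpha>z^*_\epsilon(P)\}\le\delta$. This is trivial if there is no such $x$. ∎

The conclusion concerns the ordinary, equally weighted sample approximation of [23]. The random weights occur only in the proof. A procedure using fewer than $(\eta\epsilon)^{-1}\log(1/\delta)$ observations is covered by letting it ignore the extra ones.

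Hypothesis (7) holds automatically for a procedure with a worst-case guarantee.

**Corollary 4.** *Let the parameters be as in Theorem 3, and let $\epsilon'>\epsilon$. Suppose that some $q$-sample procedure satisfies*

$$\Pr\nolimits_Q\{z^*_{\epsilon'}(Q)\le L\le z^*_\epsilon(Q)\}\ge1-\delta\quad\text{for every }Q.$$

*Then*

$$\Pr\nolimits_P\big\{z^*_{\epsilon'/(1-\eta)}(P)\le\hat z^N_\alpha\le z^*_\epsilon(P)\big\}\ge1-\delta\quad\text{for every }P.$$

*Proof.* Every $Q\in\mathcal B_\eta(P)$ satisfies $Q\ge(1-\eta)P$, and hence $z^*_{\epsilon'}(Q)\ge z^*_{\epsilon'/(1-\eta)}(P)$. Apply Theorem 3 with the latter value as $z$. ∎

For example, suppose that an algorithm returns, with high probability, a decision $\hat x$ of risk at most $\epsilon'$ and cost at most $z^*_\epsilon$. Then Corollary 4 applies to $L=f(\hat x)$. The corollary can also be read in reverse: a single distribution on which sample approximation is slow gives a sample size lower bound for all procedures.

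The same argument applies to the sample average bound for expected-value problems [24]. Let $F:X\times\Xi\to[0,1]$ and $v(P)=\inf_{x\in X}\int F(x,\xi)\,P(d\xi)$.

**Theorem 5.** *Let $a\in(0,1]$, $\eta\in(0,1/2]$, $\delta\in(0,1/4]$, and $q\ge(\eta a)^{-1}\log(1/\delta)$. Suppose that a $q$-sample procedure satisfies $\Pr_Q\{L\le v(Q)\}\ge1/2$ for all finitely supported $Q$, and $\Pr_Q\{L\ge a\}\ge1-\delta$ for all $Q\in\mathcal B_\eta(P)$. If $N\ge C\eta^{-1}q\log(q/\delta)$, then*

$$\Pr\nolimits_P\{v(P_N)\ge(1-\eta)a\}\ge1-13\delta .$$

*Proof.* Let $\varphi$ be the probability that $L<a$ on a given input. Lemma 2 gives $\mathbb E\,\bar\varphi(Q^\pi)\le6\delta$. If $v(P_N)<(1-\eta)a$, choose $x$ whose sample average cost is below $(1-\eta)a$. By (6), its expected cost under $Q^\pi$ is below $a$ with probability at least $1-1/(72q\eta a)\ge71/72$. For such a sample, $\mathbb E_\pi\,\bar\varphi(Q^\pi)\ge71/144$. The result follows because $6\cdot144/71<13$. ∎

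### 2.2. From zero risk to positive risk.

We next weaken what is asked of the competing procedure. Suppose only that

$$\Pr\nolimits_Q\{z^*_\Delta(Q)\le L\le z^*_0(Q)\}\ge3/4\quad\text{for every }Q. \tag{9}$$

Such a procedure need not be valid at any positive risk level. Its existence nevertheless controls sample approximation at positive levels.

**Theorem 6.** *Let $\Delta\in(0,1/2]$, and suppose that some $q$-sample procedure satisfies (9). Let $\alpha\in[0,1/2]$, $\delta\in(0,1)$, and*

$$N\ge\frac{C}{\Delta^2}\Big(q^2\log\frac2\Delta+\log\frac1\delta\Big).$$

*Then $\Pr_P\{\hat z^N_\alpha\ge z^*_{\alpha+2\Delta}(P)\}\ge1-\delta$ for every $P$. If (9) is assumed only for finitely supported distributions, the conclusion holds for those distributions.*

*Proof.* Put $J=100q^2$. For $C$ large enough,

$$J+q\le\frac N4,\qquad\frac JN\le\frac\Delta2,\qquad\frac{J\log(eN/J)+\log(1/\delta)}{N}\le\frac{\Delta^2}{16}. \tag{10}$$

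Let $z=z^*_{\alpha+2\Delta}(P)$, and suppose for a contradiction that $E=\{\hat z^N_\alpha<z\}$ has probability greater than $\delta$.

Put $K=\lceil(1-\alpha)N\rceil\ge N/2$. Conditional on $E$, choose uniformly a set of $K$ indices whose scenarios are all satisfied by one decision of cost below $z$. List these scenarios in uniformly random order as $\zeta^1,\dots,\zeta^K$. This sequence is exchangeable. A union bound over index sets shows that its law has density at most $\binom NK/\delta\le e^N$ with respect to $P^K$.

Let $Q_j$ be the conditional law of $\zeta^{j+1}$ given $\zeta^1,\dots,\zeta^j$. We will find a realization of some $Q_j$ that admits a decision of cost below $z$ and small risk, and then transfer this decision to $P$.

*Step 1: approximate independence.* Let $a_j=\mathbb E\,\mathrm{KL}(Q_j\|P)$, where KL denotes relative entropy. Exchangeability gives $Q_j=\mathbb E[Q_{j+1}\mid\zeta^1,\dots,\zeta^j]$. By convexity, the sequence $a_j\ge0$ is nondecreasing. The chain rule gives $\sum_{j<K}a_j\le N$, so $a_j\le4$ for $j\le K/2$.

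Let $R_j$ be the conditional law of $(\zeta^{j+1},\dots,\zeta^{j+q})$ given the first $j$ terms. Each marginal of $R_j$ is $Q_j$, so the chain rule also gives

$$\mathbb E\,\mathrm{KL}(R_j\|Q_j^q)=\sum_{i=0}^{q-1}(a_{j+i}-a_j).$$

Summed over $0\le j<J$, the right-hand side telescopes to at most $\sum_{i<q}4i\le2q^2$. Fix $j<J$ for which it is at most $1/50$. By the Pinsker and Jensen inequalities, the expected total variation distance between $R_j$ and $Q_j^q$ is at most $0.1$.

*Step 2: applying the procedure.* The empirical distribution of $\zeta^1,\dots,\zeta^K$ has zero-risk value below $z$. On $q$ draws from this distribution, (9) gives $L<z$ with probability at least $3/4$. An index repeats with probability at most $q^2/(2K)<0.01$. By exchangeability,

$$\Pr\{L(\zeta^{j+1},\dots,\zeta^{j+q})<z\}\ge0.74 .$$

Step 1 now gives $\mathbb E\Pr_{Q_j}\{L<z\}\ge0.64$. Thus $\Pr_{Q_j}\{L<z\}>1/4$ with probability at least $0.52$. Whenever this occurs, (9) implies

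$$z^*_\Delta(Q_j)<z. \tag{11}$$

Note that $Q_j$ is almost surely absolutely continuous with respect to $P$, and so is finitely supported if $P$ is.

*Step 3: comparing $Q_j$ with $P$.* Put $\theta=(K-j)/(N-j)$ and

$$U=\sup_A\{\theta Q_j(A)-P(A)\}\ge0 .$$

Let $g_l$ be a symmetric density of $(\zeta^1,\dots,\zeta^l)$ with respect to $P^l$, with $g_0=1$. The supremum is attained at

$$A(\zeta^1,\dots,\zeta^j)=\{\xi:\theta g_{j+1}(\zeta^1,\dots,\zeta^j,\xi)>g_j(\zeta^1,\dots,\zeta^j)\}.$$

For each $j$-element set $B\subseteq\{1,\dots,N\}$, put $A_B=A((\xi^i)_{i\in B})$ and

$$S_B=\sum_{i\notin B}\big(\mathbb I(\xi^i\in A_B)-P(A_B)\big).$$

Each of $\zeta^{j+1},\dots,\zeta^K$ has conditional law $Q_j$. These terms are among the $N-j$ observations left after removing $\zeta^1,\dots,\zeta^j$. Therefore

$$(N-j)\,\mathbb EU\le\mathbb E\big[\max_BS_B\mid E\big].$$

Before conditioning on $E$, Hoeffding's lemma gives $\mathbb Ee^{\lambda S_B}\le e^{\lambda^2(N-j)/8}$. Hence, by Jensen's inequality, for every $\lambda>0$,

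$$\lambda\,\mathbb E\big[\max_BS_B\mid E\big]\le\log\Big(\frac1\delta\binom Nj\Big)+\frac{\lambda^2(N-j)}8 .$$

Optimizing $\lambda$ and using (10), we obtain $\mathbb EU\le\Delta/4$. Thus $U\le\Delta/2$ with probability at least $1/2$.

Some realization therefore satisfies both (11) and $U\le\Delta/2$. For this realization, choose $x$ with $f(x)<z$ and $Q_j(V_x)\le\Delta$. The definition of $U$, applied to $\Xi\setminus V_x$, gives

$$P(V_x)\le1-\theta(1-\Delta)+U\le\Big(\alpha+\frac jN\Big)+\Delta+\frac\Delta2\le\alpha+2\Delta .$$

Here we used $1-\theta\le\alpha N/(N-j)\le\alpha+j/N$. This contradicts the definition of $z$. ∎

### 2.3. A criterion for convergence.

We now express the existence of good bounds as a property of finite lists of scenarios. For such a list $\sigma$, let

$$z_0(\sigma)=\inf\{f(x):x\in X,\ G(x,\xi)\le\mathbf 0\text{ for all }\xi\in\sigma\}.$$

For $\gamma\in(0,1)$, let $H(\gamma)$ be the least positive integer $d$ with the following property. For any finitely supported distributions $Q^1,\dots,Q^d$, one can choose $\sigma_i$ in the support of $Q^i$ so that

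$$z_0(\sigma_1,\dots,\sigma_d)\ge\min_i z^*_\gamma(Q^i).$$

Put $H(\gamma)=\infty$ if there is no such $d$. In words, if each of $d$ distributions rules out all costs below $z$ at risk $\gamma$, then one scenario from each suffices to rule them out at risk zero. We call $H(\gamma)$ the *approximate colorful Helly number* of the model.

If $X$ is finite, then $H(\gamma)\le1+\gamma^{-1}\log|X|$. Indeed, a decision of cost below the minimum survives independent random choices of the $\sigma_i$ with probability less than $e^{-\gamma d}$. If $X\subseteq\mathbf R^n$, $f$, and $G(\cdot,\xi)$ are convex, then $H(\gamma)\le n+1$. This follows from the colorful Helly theorem [4]: from $n+1$ finite families of convex sets in $\mathbf R^n$, each with empty intersection, one can choose one member per family so that the chosen sets have empty intersection. The finite and convex cases, whose similar behavior was remarked upon in [23], thus satisfy a common condition.

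We will use the spread lemma in the following form.

**Theorem 7** (see [2, 18]). *There is an absolute constant $C_1$ with the following property. Let $A$ be a random subset of a finite set, with $|A|\le d$ and $\Pr\{B\subseteq A\}\le\kappa^{|B|}$ for every $B$. Retain each element of the finite set independently with probability $p=C_1\kappa\log(2d)\le1$. With probability at least $7/8$, the retained set contains a possible value of $A$.*

**Theorem 8.** *For any model, the following are equivalent, where distributions range over those with finite support.*

(a) *For all $\alpha\in[0,1/2]$ and $\Delta,\delta\in(0,1)$, there is $N_0$ such that $\Pr_P\{\hat z^N_\alpha\ge z^*_{\alpha+\Delta}(P)\}\ge1-\delta$ for all $N\ge N_0$ and all $P$.*

(b) *For every $\Delta\in(0,1/2]$, some procedure satisfies (9).*

(c) *$H(\gamma)<\infty$ for every $\gamma\in(0,1)$.*

*Under* (c)*, put $h=H(\Delta/2)$ and $d=H(1/(2h))$. Then (9) holds for $L=\hat z^q_0$ whenever $q\ge C\Delta^{-1}dh\log(2d)$.*

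*Proof.* Theorem 6 shows that (b) implies (a).

Assume (a), and take a sample size $N$ that works for $\alpha=0$, $\Delta=\gamma$, and $\delta=1/4$. Given $N^2$ distributions $Q^i$, let $P$ be their average. Then $z^*_\gamma(P)\ge\min_iz^*_\gamma(Q^i)$. Generate each observation from $P$ by first choosing its component. With probability at least $1/2$, all $N$ components are distinct. With probability at least $3/4$, we have $\hat z^N_0\ge z^*_\gamma(P)$. Some sample has both properties, and extending it by one scenario from each unused component shows that $H(\gamma)\le N^2$. This proves (c).

Now assume (c). For finitely supported $P$, the inequality $\hat z^q_0\le z^*_0(P)$ holds almost surely. Put $z=z^*_\Delta(P)$, and call a list $\sigma$ *blocking* if $z_0(\sigma)\ge z$. We must show that a sample of size $q$ is blocking with probability at least $3/4$.

For each blocking $h$-tuple $\tau$ from the support of $P$, let $U_\tau$ be its empirical distribution. Choose weights $y_\tau\ge0$ that maximize $Y=\sum_\tau y_\tau$ subject to $\sum_\tau y_\tau U_\tau\le P$. We claim that $Y\ge\Delta/2$.

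To see this, suppose that $Y<1$, and let $Q=(P-\sum_\tau y_\tau U_\tau)/(1-Y)$. By maximality, the support of $Q$ contains no blocking $h$-tuple. The definition of $h$, with all distributions equal to $Q$, gives $z^*_{\Delta/2}(Q)<z$. Some $x$ with $f(x)<z$ therefore has $P(V_x)\le Y+\Delta/2$. Since every such $x$ has $P(V_x)>\Delta$, the claim follows.

Draw $\tau_1,\dots,\tau_d$ independently with probabilities $y_\tau/Y$. Each scenario $\xi$ satisfies

$$\Pr\{\xi\in\tau_i\}\le h\,\mathbb E\,U_{\tau_i}(\{\xi\})\le\frac{2h}\Delta P(\{\xi\}). \tag{12}$$

Every decision of cost below $z$ violates a member of $\tau_i$, so $z^*_{1/(2h)}(U_{\tau_i})\ge z$. By the definition of $d$, we can select $\sigma_i\in\tau_i$ so that $(\sigma_1,\dots,\sigma_d)$ is blocking.

Let $M$ be large. Consider the triples $(i,\xi,l)$ with $1\le i\le d$, $P(\{\xi\})>0$, and $1\le l\le\lceil MP(\{\xi\})\rceil$. Define $A=\{(i,\sigma_i,l_i):1\le i\le d\}$, where the $l_i$ are chosen independently and uniformly from their ranges. By (12) and the independence of the $\tau_i$, the set $A$ satisfies the hypothesis of Theorem 7 with $\kappa=2h/(\Delta M)$.

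Take $M$ so large that $p\le1/2$ and $MP(\{\xi\})\ge1$ throughout the support of $P$. The retained triples contain a blocking list with probability at least $7/8$. Each scenario occurs in them independently, with probability at most

$$1-(1-p)^{2dMP(\{\xi\})}\le1-e^{-\lambda P(\{\xi\})},\qquad\lambda=\frac{8C_1dh\log(2d)}\Delta .$$

A sample of Poisson$(\lambda)$ size contains each scenario independently with the probability on the right. It is therefore blocking with probability at least $7/8$. Its size exceeds $8\lambda$ with probability at most $1/8$, so every $q\ge8\lambda$ suffices. This proves (b) and the last assertion. ∎

The restriction to finite supports can be removed from (a) if $X\subset\mathbf R^n$ is compact and $f$ and $G(\cdot,\xi)$ are continuous. In that case $x\mapsto\mathbb I(\xi\in V_x)$ is lower semicontinuous. The law of large numbers of Artstein and Wets [3] states that, almost surely, $\liminf_MP_M(V_{x_M})\ge P(V_x)$ whenever $x_M\to x$. Compactness then gives $\liminf_Mz^*_{\alpha+\Delta}(P_M)\ge z^*_{\alpha+\Delta}(P)$. Apply (a) to $P_M$. The unconditional law of $N$ draws from $P_M$ is within total variation distance $N^2/(2M)$ of $P^N$. Letting $M\to\infty$ gives $\Pr_P\{\hat z^N_\alpha\ge z\}\ge1-\delta$ for each $z<z^*_{\alpha+\Delta}(P)$. Thus (a) holds for $P$ with the same $N_0$.

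## 3. Examples.

Each of the following models has linear constraints with randomness only in the right-hand side. We take $f=0$. Optimal values are then $0$ or $+\infty$, and a useful lower bound is a certificate of infeasibility.

### 3.1. Covering with a budget.

We first show that the sample size in Theorem 3 has the correct order in $q$ and $\eta$ together. There are $M$ items, and

$$X=\Big\{x\in\{0,1\}^M:\sum_ix_i\le n\Big\}.$$

Scenario $i$ requires $x_i\ge1$. Let $P$ be uniform on the items. The procedure below is a linear estimator of the kind used in [28, 29].

**Theorem 9.** *Let $c=2^{-14}$ and $\epsilon=\delta=1/4$. Let $q$ be sufficiently large, $q^{-1/5}\le\eta\le c$, and $n=\lfloor c\eta^{-1}q\log q\rfloor$. For sufficiently large $M$, some $q$-sample procedure satisfies the hypotheses of Theorem 3 with $z=+\infty$. However, $\hat z^N_\alpha=0$ for every $\alpha\ge0$ and every $N\le n$.*

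*Proof.* The last assertion holds because any $n$ items can be covered.

Put $\lambda=q/2$ and $k=(\log\lambda)/16$. Use a Poisson$(\lambda)$ number of observations, returning $0$ if this number exceeds $q$. That event has probability tending to zero, so we may analyze the untruncated sample. Let $N_i$ be the number of occurrences of item $i$, and define

$$S=\frac1\lambda\sum_ib(N_i),\qquad b(0)=0,\qquad b(j+1)=\frac{2(-4k)^j(j+1)!}{(2j+2)!}\quad(j\ge0).$$

Return $+\infty$ if $S\ge1-5\eta$, and return $0$ otherwise.

Suppose that the item probabilities are $p_i$. The $N_i$ are independent Poisson variables, and $|b(j+1)|\le(4k)^j/j!\le e^{4k}$. Hence

$$\operatorname{Var}S\le\lambda^{-2}e^{8k}\sum_i\Pr\{N_i\ge1\}\le\lambda^{-1/2}.$$

Thus $|S-\mathbb ES|\le\eta$ with probability tending to one, uniformly in $M$ and the distribution. Summing the power series gives

$$\mathbb ES=\sum_ip_ie^{-\lambda p_i}R(k\lambda p_i),\qquad R(y)=\frac{\sin^2\sqrt y}{y}.$$

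The function $R$ satisfies $R(0)=1$ and $0\le R(y)\le1-\frac14\min\{y,1\}$.

For a distribution in $\mathcal B_\eta(P)$, the items with $p_i>M^{-1/2}$ carry mass at most $\eta+M^{-1/2}$. Consequently, $\mathbb ES\ge1-2\eta$ when $M$ is large enough. This proves (7).

If instead the problem is feasible at level $1/4$, then some $n$ items carry mass at least $3/4$. The items with $p_i\ge1/(4n)$ therefore carry mass at least $1/2$. Since $k\lambda\ge q\log q/64$, we have $k\lambda/(4n)\ge64\eta$, and hence $\mathbb ES\le1-8\eta$. This proves (1). ∎

### 3.2. A linear program with conflicting scenarios.

Let $X=[0,1]^n$. Scenario $(j,b)\in\{1,\dots,n\}\times\{0,1\}$ requires $x_j=b$. The least attainable risk is

$$r(Q)=\sum_j\min\{Q(j,0),Q(j,1)\}=\frac12-\frac14\|Q-Q'\|_1,$$

where $Q'$ is obtained from $Q$ by reversing the bit $b$.

For uniform $P$ we have $r(P)=1/2$. Counting conflicting pairs of observations gives $\mathbb E\,r(P_N)\le N/(4n)$. Hence, for $\alpha\ge1/8$,

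$$\Pr\nolimits_P\{\hat z^N_\alpha=+\infty\}\le2N/n. \tag{13}$$

Sample approximation thus needs order $n$ observations to detect infeasibility at these levels. This has three consequences.

First, the logarithm in Corollary 4 is necessary. The $\ell_1$ distance between two unknown distributions on $2n$ points can be estimated, to fixed accuracy and confidence, from $O(n/\log n)$ observations [22, 28]. Thresholding the resulting estimate of $r$ meets the hypothesis of the corollary with $\epsilon=1/8$, $\epsilon'=\delta=1/4$, and $q$ of order $n/\log n$. With $\eta=1/4$, the conclusion requires detecting infeasibility under $P$. By (13), this takes order $q\log q$ observations.

Second, contamination cannot be omitted from Theorem 3. Uniformity can be distinguished from total variation distance at least $3/8$ using $O(\sqrt n)$ observations [27]. Return $+\infty$ when such a test accepts uniformity, and return $0$ otherwise. This procedure is valid at level $1/8$ and succeeds at $P$ itself. If only success at $P$ is assumed, the quadratic sample size in (2) is therefore necessary.

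Third, the exponent of $q$ in Theorem 6 is optimal. Suppose that $r(Q)>\Delta$, and put $m_j=\min_bQ(j,b)$. A sample of Poisson size with mean $\lambda=8\sqrt n/\Delta$ contains no conflict with probability at most

$$\prod_j\big(1-(1-e^{-\lambda m_j})^2\big).$$

If some $\lambda m_j\ge3$, this is below $0.1$. Otherwise, $1-e^{-\lambda m_j}\ge\lambda m_j/4$ for all $j$, and the product is at most $\exp\{-\lambda^2\Delta^2/(16n)\}=e^{-4}$. Thus $\hat z^q_0$ satisfies (9) with $q=\lceil8\lambda\rceil$. Taking $\alpha=\Delta=1/8$ gives $q$ of order $\sqrt n$, while (13) requires $N$ of order $n$.

### 3.3. Bounding without solving.

The usual way to prove that the sample bound is strong is to show that the sample solution is nearly feasible. Our last example shows that no argument of this kind can give Theorem 8.

**Theorem 10.** *For every $n\ge2$, there is a binary program with random right-hand side for which $H(\gamma)\le2$ for all $\gamma$, and which has the following property. For every randomized algorithm that selects a decision from $q$ observations, there is a distribution under which some decision has zero risk, but the selected decision has expected risk at least $\frac12(1-1/n)^q$.*

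*Proof.* Januszkiewicz and Świątkowski [21] construct finite flag pseudomanifolds of every dimension with no induced four-cycle. In graph terms, there is a finite graph with the following properties:

- it has no induced four-cycle;
- every maximal clique has $n$ vertices;
- every clique with $n-1$ vertices lies in exactly two maximal cliques.

Let $X$ consist of the binary vectors with $x_u+x_v\le1$ for all distinct nonadjacent vertices $u,v$. Decisions are thus cliques. Scenario $v$ requires $x_v\ge1$.

Suppose that two distributions are each infeasible at level $\gamma$. Their supports contain nonadjacent pairs $\{u,v\}$ and $\{u',v'\}$, respectively. We can choose one vertex from each pair so that the choices are distinct and nonadjacent. This is immediate if the pairs intersect, and otherwise follows from the absence of an induced four-cycle. Hence $H(\gamma)\le2$.

Now choose a maximal clique $F$ uniformly, and let $P$ be uniform on $F$. The decision $F$ has zero risk. Draw the algorithm's sample and an independent test vertex $v$ from $P$. With probability $(1-1/n)^q$, the sample omits $v$.

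Condition on this event, on $F\setminus\{v\}$, and on the sample. The two vertices that complete $F\setminus\{v\}$ to a maximal clique are equally likely to be $v$. They are nonadjacent, since there is no clique with $n+1$ vertices. The selected decision therefore contains $v$ with conditional probability at most $1/2$. The claimed bound holds on average over $F$, and hence for some $F$. ∎

By Theorems 6 and 8, the sample size needed for the lower bound in these models depends only on the accuracy and confidence. Finding a decision of expected risk below $1/4$ requires more than $n/2$ observations.

## 4. Concluding remarks.

At fixed relative accuracy, the bound of Luedtke and Ahmed uses the data within a logarithmic factor as efficiently as any distribution-free method, in the worst case over distributions and in every model. Its uniform convergence is governed by a colorful Helly property, and can hold at sample sizes for which no method finds a feasible solution.

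Our results concern sample size only. They do not make the sample problem easier to solve, and they do not apply to methods that assume a particular family of distributions. The absolute constants are large. In the convex and finite cases, the estimates obtained by combining Theorems 6 and 8 are weaker than the specialized ones, and it would be useful to determine the best dependence on $H$. Finally, the factor $1/\eta$ is necessary in Theorem 3, but we do not know whether it is necessary in Corollary 4.
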